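\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}

\title{\LARGE \bf
A Short Proof of Near-Optimality for Learned Finite-Window Policies in POMDPs
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the guarantee of Jordan and Kamgarpour for learning finite-window policies in a tabular partially observable Markov decision process (POMDP) from one trajectory. We give a short proof that uses only textbook properties of relative entropy and the Azuma--Hoeffding inequality. The idea is to compare the empirical model with the window model whose prior is the invariant distribution of the sampling process, which removes filter stability from the estimation argument. The original statement needs one correction: for an arbitrary initial distribution it is false, and no learner that sees a single trajectory can achieve it. We prove it, with the same algorithm, rate and constants, when values are measured from the invariant distribution. For every other initial distribution, we prove it with one additional term, which we show cannot be dropped.
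\end{abstract}

\section{Introduction}

An agent in a partially observable Markov decision process (POMDP) acts on noisy measurements of a hidden state. Its best action may depend on everything it has seen, and planning is hard even when the model is known~\cite{PT}. A practical remedy is to keep only the last $m$ observations, together with the actions between them, and to treat this window as the state of a finite Markov decision process (MDP), called the \emph{superstate MDP}.

This remedy is justified when the Bayes filter forgets its prior. Kara and Y\"uksel~\cite{KY} prove that finite-window Q-learning converges and bound its loss by an expected filter error. Anjarlekar, Etesami and Srikant~\cite{AES} obtain finite-time bounds when the filter contracts uniformly over histories, and Zaccaria et al.~\cite{Z} treat constrained problems under the same hypothesis. Jordan and Kamgarpour~\cite{JK} assume only that the transition and observation probabilities are bounded below. Their Theorem~1 states that counting windows along one trajectory of length $\mathcal{O}(\epsilon^{-2})$, followed by value iteration, gives an $\mathcal{O}(\epsilon)$-optimal policy once the window is long enough.

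The argument in~\cite{JK} starts from a uniform filter contraction and imports transition and value approximation bounds from~\cite{AES}. It then bounds the bias of the counts, applies the concentration theorem of~\cite{KR} to three families of events, and ends with two uses of the simulation lemma~\cite{KS} and a value iteration bound. We show that none of these results has to be imported.

\noindent\textbf{Contributions.}
\begin{enumerate}
\item We give a self-contained proof in three independent steps: a relative entropy recursion for the window approximation, one martingale bound for the counts, and one telescoping sum for planning. It recovers all constants of~\cite{JK}, see Theorem~\ref{thm:main}.
\item We show that Theorem~1 of~\cite{JK} cannot hold for all initial distributions, see Proposition~\ref{prop:lower}. The resulting correction is the only respect in which our guarantee is weaker than the original claim.
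\end{enumerate}

Several ingredients are borrowed. The invariant prior appears in the asymptotic analysis of~\cite{KY}. Contraction of the expected relative entropy between filters is due to Boyen and Koller~\cite{BK}, and relative entropy arguments are used for POMDP planning in~\cite{MS,GMR}. Our variation is to run the argument of~\cite{BK} on laws of future observations, which avoids a factor $\log(1/\alpha)$, where $\alpha$ is the lower bound on the transition probabilities. History-dependent policies are also run in the superstate dynamics in~\cite{Z}. The martingale step is an elementary case of the method of~\cite{GO,KR}, and the telescoping step is the Bellman residual bound of~\cite{WB}.

\section{Preliminaries}

\noindent\textbf{Notation.} We write $\Delta(\mathcal{X})$ for the distributions on a finite set $\mathcal{X}$, $D(p\,\|\,q)$ for relative entropy in nats, $\|p-q\|_{TV}=\frac12\|p-q\|_1$, and $x_+=\max(x,0)$. The standard inequalities that we use are stated in the appendix.

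\subsection{Problem Formulation}

\noindent\textbf{POMDP.} The state, action and observation sets $\mathcal{S},\mathcal{A},\mathcal{O}$ have finite sizes $S,A,O$. Starting from $s_1\sim\mu$, the agent sees $o_t\sim\mathbb{O}(\cdot\mid s_t)$, plays $a_t$ and earns $r(o_t,a_t)\in[-1,1]$. Then $s_{t+1}\sim\mathbb{P}(\cdot\mid s_t,a_t)$. The discount factor is $\gamma\in(0,1)$.

\textbf{Histories and policies.} The history $h_t=(o_1,a_1,\dots,a_{t-1},o_t)$ has length $t$. Its window $w_t$ is its suffix of length $\min(t,m)$. Let $\mathcal{H}^{\le m}$ be the set of windows, and let $w\oplus(a,o)$ be the window that follows $w$ after action $a$ and observation $o$. We write $r(w,a)$ for the reward of $a$ at the last observation of $w$.

A policy $\pi\in\Pi^\infty$ maps histories to actions; window policies are a special case. For a prior $\xi\in\Delta(\mathcal{S})$, set
\begin{align*}
V_\xi(\pi)\coloneqq\E_{\pi,\,s_1\sim\xi}\Big[\sum_{t\ge1}\gamma^{t-1}r(o_t,a_t)\Big]
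\end{align*}
and $V^\star_\xi\coloneqq\sup_{\pi\in\Pi^\infty}V_\xi(\pi)$.

\subsection{Predictors and the Superstate MDP}

\noindent\textbf{Predictors.} For $p\in\Delta(\mathcal{S})$, let $p\mathbb{O}$ be the law of the observation, $p^o$ the posterior after observing $o$, and $p\mathbb{P}_a$ the law of the next state under action $a$. Assumption~\ref{ass:obs} below makes every posterior well defined. For prior $\xi$, the law of the observation that follows $(h_t,a_t)$ is
\begin{equation}
\label{eq:filter}
\begin{gathered}
f_\xi(\cdot\mid h_t,a_t)\coloneqq p_{t+1}\mathbb{O},\\
\text{where } p_1=\xi \text{ and } p_{k+1}=p_k^{o_k}\mathbb{P}_{a_k}.
\end{gathered}
\end{equation}

\textbf{Superstate MDP.} Under uniformly random actions, the hidden state is a Markov chain with kernel $\frac1A\sum_a\mathbb{P}_a$. Let $\nu$ be its invariant distribution, which is unique under Assumption~\ref{ass:min} below. Our superstate MDP $\mathcal{M}^m$ has states $w_t$, rewards $r(w_t,a_t)$, and dynamics
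\begin{align*}
o_1\sim\nu\mathbb{O},\qquad o_{t+1}\sim f_\nu(\cdot\mid w_t,a_t).
\end{align*}
Any $\pi\in\Pi^\infty$ can be run in $\mathcal{M}^m$, and we denote its discounted value there by $V^m(\pi)$.

\section{Learning Algorithm and Guarantee}

We first recall the two phases of Algorithm~1 of~\cite{JK}, which we leave unchanged, and then state our result.

\subsection{Sampling, Estimation \& Value Iteration}

The learner plays $T$ uniformly random actions, starting from $s_1\sim\mu$. For $w\in\mathcal{H}^{\le m}$ and $a\in\mathcal{A}$, let $N(w,a)$ count the occurrences of the string $(w,a)$ in the trajectory. For $B\subseteq\mathcal{O}$, let $N(w,a,B)$ count those that are followed by an observation in $B$. The estimated model is
\begin{align*}
\hat f(B\mid w,a)\coloneqq N(w,a,B)/N(w,a),\qquad 0/0\coloneqq0.
\end{align*}
Each $\hat f(\cdot\mid w,a)$ has total mass at most one. The estimate $\hat r(w,a)$ equals $r(w,a)$ if $a$ was ever played at the last observation of $w$, and is zero otherwise.

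Starting from $\hat Q_0=0$, the learner then performs $K$ updates
\begin{align*}
\hat Q_{k+1}(w,a)\coloneqq\hat r(w,a)+\gamma\sum_o\hat f(o\mid w,a)\,v_k(w\oplus(a,o)),
\end{align*}
where $v_k(w)\coloneqq\max_a\hat Q_k(w,a)$. It returns a greedy policy $\pi^m(w)\in\arg\max_a\hat Q_K(w,a)$.

\subsection{Assumptions \& Guarantees}

\begin{assumption}
\label{ass:min}
Every transition probability $\mathbb{P}(s'\mid s,a)$ is at least $\alpha>0$.
\end{assumption}

\begin{assumption}
\label{ass:obs}
Every observation probability $\mathbb{O}(o\mid s)$ is at least $\beta>0$.
\end{assumption}

\begin{theorem}
\label{thm:main}
Under Assumptions~\ref{ass:min} and~\ref{ass:obs}, put $\rho=S\alpha\beta$. Take any $\mu\in\Delta(\mathcal{S})$, $\delta>0$, $m\ge1$ and $\epsilon>0$ with $\epsilon\ge2(1-\rho)^{m-1}$, and let
\begin{align}
\label{eq:T}
T&\ge\frac{32(2+\epsilon)^2A^{2m}(m+1)^2}{\alpha^2S^2\beta^{2m}\epsilon^2}\log\frac{48A^{2m+1}O^{2m}}{\delta},\\
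\label{eq:K}
K&\ge\frac{\log(2(1-\gamma)/\epsilon)}{1-\gamma},\qquad
\mathcal{E}\coloneqq\frac{3\epsilon+4(1-\rho)^{m-1}}{(1-\gamma)^2}.
\end{align}
With probability at least $1-\delta$, all of the following hold.
\begin{enumerate}
\item[(a)] $V^\star_\nu-V_\nu(\pi^m)\le\mathcal{E}\le5\epsilon/(1-\gamma)^2$.
\item[(b)] $V^\star_\mu-V_\mu(\pi^m)\le\mathcal{E}+4\|\mu-\nu\|_{TV}/(1-\gamma)$.
\item[(c)] $V_\mu(\pi)-V_\mu(\pi^m)\le\mathcal{E}$ for every $\pi\in\Pi^\infty$ that agrees with $\pi^m$ on histories of length less than $m$.
\end{enumerate}
\end{theorem}

Under the same hypotheses, Theorem~1 of~\cite{JK} asserts that $V^\star_\mu-V_\mu(\pi^m)\le\mathcal{E}$. For $\mu=\nu$, this is part~(a). For general $\mu$ it is false, because the best first action depends on $\mu$ and one trajectory contains only one draw from $\mu$. The next proposition, proved in the appendix, makes this precise.

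\begin{proposition}
\label{prop:lower}
There is a POMDP satisfying Assumptions~\ref{ass:min} and~\ref{ass:obs}, with $\rho=1/8$, that has the following property. For each $d\in(0,1/2]$ there are two initial distributions $\mu_\pm$ with $\|\mu_\pm-\nu\|_{TV}=d$. Any learner that sees one trajectory, of any length, and is not told the initial distribution, has suboptimality at least $\gamma d/4$ with probability at least $3/8$ under one of them.
\end{proposition}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item With $\epsilon=2(7/8)^{m-1}$ and $m\to\infty$, we have $\mathcal{E}\to0$. Hence Proposition~\ref{prop:lower} contradicts the uncorrected claim for any $\delta<3/8$. It also shows that, for fixed $\gamma$, the linear dependence on $\|\mu-\nu\|_{TV}$ in~(b) is optimal.
\item Part~(c) confines the obstruction to the first $m-1$ actions. Once a full window is available, the original bound holds for every $\mu$.
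\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}

We show that $\mathcal{M}^m$ nearly preserves the value of every policy, that $\hat f$ is close to $f_\nu$, and that $\pi^m$ is nearly optimal in $\mathcal{M}^m$. Throughout,
\begin{align*}
\lambda\coloneqq S\alpha,\quad H\coloneqq\frac1{1-\gamma},\quad\kappa\coloneqq(1-\lambda)^m\log\frac1\beta.
\end{align*}
Let $u$ be uniform on $\mathcal{S}$. By Assumption~\ref{ass:min}, $\lambda\le1$ and there is a transition kernel $R$ with
\begin{align}
\label{eq:split}
\mathbb{P}(\cdot\mid s,a)=\lambda u+(1-\lambda)R(\cdot\mid s,a).
\end{align}

\subsection{Filter Stability on Average}
\label{sec:stab}

\begin{lemma}
\label{lem:forget}
Run the POMDP from any prior $\xi$ under any $\pi\in\Pi^\infty$. Then for all $t\ge m$,
\begin{align*}
\E\,D\big(f_\xi(\cdot\mid h_t,a_t)\,\big\|\,f_\nu(\cdot\mid w_t,a_t)\big)\le(m+1)\kappa.
\end{align*}
\end{lemma}

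\begin{proof}
Consider the POMDP with transition kernel $R$ in place of $\mathbb{P}$. Let $G_n(p,q)$ be the relative entropy between the laws of its first $n$ observations under priors $p$ and $q$, maximized over a common policy. Every observation string has probability at least $\beta^n$, so $G_n\le n\log(1/\beta)$.

Let $o\sim p\mathbb{O}$, and let the action $a$ be any function of $o$. Then
\begin{equation}
\label{eq:step}
\begin{aligned}
\E\,G_n(p^o\mathbb{P}_a,q^o\mathbb{P}_a)&\le(1-\lambda)\,\E\,G_n(p^oR_a,q^oR_a)\\
&\le(1-\lambda)\,G_{n+1}(p,q).
\end{aligned}
\end{equation}
For the first inequality, note that the laws are linear in the prior, so $G_n$ is jointly convex; now use~\eqref{eq:split} and $G_n(u,u)=0$. The second is the chain rule, applied to the policy that plays $a$ after the first observation $o$ and then follows a maximizer for $G_n(p^oR_a,q^oR_a)$.

Let $p_k$ be the filter~\eqref{eq:filter} with $p_1=\xi$. Let $q_k$ follow the same recursion from $q_j=\nu$, where $j=t-m+1$. Given $o_1,\dots,o_{k-1}$, the pair $(p_k,q_k)$ is fixed, $o_k\sim p_k\mathbb{O}$, and $a_k$ is a function of $o_k$. Applying~\eqref{eq:step} for $k=t,t-1,\dots,j$ gives
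\begin{align*}
\E\,G_1(p_{t+1},q_{t+1})\le(1-\lambda)^m\,\E\,G_{m+1}(p_j,q_j)\le(m+1)\kappa.
\end{align*}
The left-hand side is the quantity in the lemma.
\end{proof}

\begin{proposition}
\label{prop:approx}
Every $\pi\in\Pi^\infty$ satisfies
\begin{align*}
|V_\nu(\pi)-V^m(\pi)|\le H^2\sqrt{\kappa/2}.
\end{align*}
\end{proposition}

\begin{proof}
Compare the law of $h_t$ in the POMDP with prior $\nu$ to its law in $\mathcal{M}^m$. The first $m+1$ observations are generated in the same way in both. By the chain rule and Lemma~\ref{lem:forget}, the relative entropy is therefore at most
\begin{align}
\label{eq:path}
(t-m-1)_+\,(m+1)\,\kappa\le t^2\kappa/4.
\end{align}
By Pinsker's inequality, the expected rewards at time $t$ differ by at most $t\sqrt{\kappa/2}$. Finally, $\sum_{t\ge1}t\gamma^{t-1}=H^2$.
\end{proof}

\subsection{Concentration of the Empirical Model}

Since $\nu$ is invariant, $f_\nu$ is exactly the limit of the empirical model, for windows of every length. Filter stability is therefore not needed in this step.

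\begin{proposition}
\label{prop:est}
Suppose that $A\ge2$, $O\le m$, $\delta<1$, and that~\eqref{eq:T} holds. With probability at least $1-\delta$,
\begin{align*}
\|\hat f(\cdot\mid w,a)-f_\nu(\cdot\mid w,a)\|_1\le\epsilon\quad\text{for all }w,a.
\end{align*}
\end{proposition}

\begin{proof}
Put $\sigma=(\beta/A)^m$, $L=(m+1)/\lambda$ and $x=\epsilon\sigma T/8$, and let $\Lambda\ge1$ be the logarithm in~\eqref{eq:T}. Then~\eqref{eq:T} reads $T\ge32(2+\epsilon)^2L^2\Lambda/(\sigma\epsilon)^2$, which implies
\begin{align}
\label{eq:x}
2x^2/(TL^2)\ge\Lambda\qquad\text{and}\qquad x\ge L+1.
\end{align}

Fix a window $w$ of length $n$, an action $a$, and $B\subseteq\mathcal{O}$. Write $N(w,a,B)=\sum_{j=1}^{T-n}I_j$, where $I_j$ indicates an occurrence starting at time $j$. Given $s_j$ and everything before time $j$, the mean of $I_j$ is $g(s_j)$ for a fixed function $g:\mathcal{S}\to[0,1]$. Its $\nu$-average is $zf_\nu(B\mid w,a)$, where $z\ge\sigma$ is the probability that sampling started from $\nu$ begins with $(w,a)$. By~\eqref{eq:split}, each transition contracts total variation by the factor $1-\lambda$, so
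\begin{align*}
|\E N(w,a,B)-Tzf_\nu(B\mid w,a)|\le n+\sum_{k\ge0}(1-\lambda)^k\le L.
\end{align*}

Now reveal the triples $(s_t,o_t,a_t)$ one at a time. Changing the $t$-th triple, with the earlier ones fixed, does not affect $I_j$ for $j<t-n$. It changes the conditional mean of $I_j$ by at most $1$ for $t-n\le j\le t$, and by at most $(1-\lambda)^{j-t}$ for $j>t$. The increments of the Doob martingale of $N(w,a,B)$ thus have conditional range at most $m+1/\lambda\le L$. By Azuma--Hoeffding and~\eqref{eq:x}, except with probability $2e^{-\Lambda}$,
\begin{align}
\label{eq:count}
|N(w,a,B)-Tzf_\nu(B\mid w,a)|\le x+L\le2x-1.
\end{align}
There are at most $2(AO)^m$ pairs $(w,a)$ and $2^O\le A^m$ sets $B$. Hence~\eqref{eq:count} holds for all of them with probability at least $1-4A^{2m}O^me^{-\Lambda}\ge1-\delta$.

On this event, $|N(w,a)-Tz|\le2x$, because $N(w,a)-N(w,a,\mathcal{O})\in\{0,1\}$. Since $N(w,a,B)=\hat f(B\mid w,a)N(w,a)$ and $0\le\hat f\le1$, the triangle inequality gives
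\begin{align*}
Tz\,|\hat f(B\mid w,a)-f_\nu(B\mid w,a)|\le4x\le Tz\,\epsilon/2.
\end{align*}
Apply this to $B=\{o:\hat f(o\mid w,a)>f_\nu(o\mid w,a)\}$ and to its complement.
\end{proof}

\subsection{Planning with the Empirical Model}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\theta=(1-\rho)^{m-1}$. Two values differ by at most $2H$, and there is only one policy if $A=1$. We may thus assume $A\ge2$, $\delta<1$ and $\epsilon<2/3$, so that $\theta\le\epsilon/2<1/e$. This forces $O\le m$: otherwise $\rho\le\beta\le1/O$ would give $\theta\ge(1-1/O)^{O-1}>1/e$.

We may also assume that
\begin{align}
\label{eq:kappa}
\kappa\le\theta^2.
\end{align}
Indeed, if $O=1$, then Section~\ref{sec:stab} applies with $\beta=1$, that is, with $\kappa=0$. Otherwise $y=1/\beta\ge2$. Bernoulli's inequality gives $1-\lambda\le(1-\rho)^y$, and so $\kappa\le\theta^y\log y\le\theta^2e^{2-y}(y-1)\le\theta^2$.

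\underline{Part (a):} Fix a trajectory for which the conclusion of Proposition~\ref{prop:est} holds. As $\epsilon<1$, no $\hat f(\cdot\mid w,a)$ vanishes. Every pair was therefore visited, and $\hat r=r$. The value iteration update is a $\gamma$-contraction and $\|\hat Q_1\|_\infty\le1$. Hence $\|v_K\|_\infty\le H$ and, by~\eqref{eq:K},
\begin{align*}
\|\hat Q_{K+1}-\hat Q_K\|_\infty\le\gamma^K\le e^{-K/H}\le\epsilon H/2.
\end{align*}
Replacing $\hat f$ by $f_\nu$ in the formula for $\hat Q_{K+1}$ changes it by at most $\epsilon H$. So the residual
\begin{align*}
\zeta(w,a)\coloneqq{}& r(w,a)-\hat Q_K(w,a)\\
&+\gamma\sum_of_\nu(o\mid w,a)\,v_K(w\oplus(a,o))
\end{align*}
satisfies $|\zeta|\le3\epsilon H/2$. For any $\pi\in\Pi^\infty$ run in $\mathcal{M}^m$, telescoping gives
\begin{equation}
\label{eq:tele}
\begin{aligned}
&V^m(\pi)-\E\,v_K(w_1)\\
&\quad=\sum_{t\ge1}\gamma^{t-1}\,\E\big[\zeta(w_t,a_t)+\hat Q_K(w_t,a_t)-v_K(w_t)\big].
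\end{aligned}
\end{equation}
The term $\hat Q_K(w_t,a_t)-v_K(w_t)$ is never positive, and it is zero under $\pi^m$. Thus $V^m(\pi)-V^m(\pi^m)\le3\epsilon H^2$. Proposition~\ref{prop:approx}, applied to $\pi$ and $\pi^m$, and~\eqref{eq:kappa} now yield
\begin{align*}
V_\nu(\pi)-V_\nu(\pi^m)\le(3\epsilon+\sqrt2\,\theta)H^2\le\mathcal{E}.
\end{align*}

\underline{Part (b):} The difference $V_\xi(\pi)-V_\xi(\pi^m)$ is the $\xi$-average of a function on $\mathcal{S}$ bounded by $2H$ in absolute value. Passing from $\nu$ to $\mu$ changes it by at most $4H\|\mu-\nu\|_{TV}$.

\underline{Part (c):} Repeat~(a) with the process that draws $h_m$ from the POMDP with prior $\mu$ and then follows $\mathcal{M}^m$. By Lemma~\ref{lem:forget} with $\xi=\mu$, the bound~\eqref{eq:path} becomes $(t-m)_+(m+1)\kappa\le t^2\kappa$, which doubles the error in Proposition~\ref{prop:approx}. The policies $\pi$ and $\pi^m$ give $h_m$ the same law, so their rewards before time $m$ cancel and~\eqref{eq:tele} can be started at $t=m$. The total is at most $(3\epsilon+2\sqrt2\,\theta)H^2\le\mathcal{E}$.
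\end{proof}

\section{Conclusion}

Choosing the invariant distribution as the prior of the superstate MDP separates estimation from filter stability, and each then has an elementary proof. This gives the guarantee of~\cite{JK} with its original constants, up to a necessary correction for the initial distribution. We have not determined the optimal dependence of this correction on $\gamma$.

\section*{APPENDIX}

We first prove the lower bound. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let the states be pairs $(x,y)\in\{0,1\}^2$, let $\mathcal{A}=\mathcal{O}=\{0,1\}$, and let $r(o,a)=o$. The observation equals $y$ with probability $3/4$. After action $a$, the next $x$ is a fresh fair bit. Independently, the next $y$ equals $1$ with probability $3/4$ if $a=x$, and with probability $1/4$ otherwise. Then $\alpha=1/8$, $\beta=1/4$, $\rho=1/8$, and $\nu$ is uniform. Under $\mu_\pm$, let $y_1$ be fair and, independently, let $x_1=1$ with probability $1/2\pm d$.

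We have $\E\,o_{t+1}=\frac38+\frac14\Pr(a_t=x_t)$. For $t\ge2$, the bit $x_t$ is fair and independent of $h_t$, so only the first action affects the value. Let $c$ be the probability that a given policy plays $a_1=1$. As $o_1$ is fair and independent of $x_1$, the suboptimality of this policy is $\gamma d(1-c)/2$ under $\mu_+$ and $\gamma dc/2$ under $\mu_-$.

The probabilities of an observed trajectory under $\mu_+$ and $\mu_-$ differ only in the factor $\Pr(o_2\mid o_1,a_1)$, which lies in $[3/8,5/8]$. Let $F$ be the event that the learner returns a policy with $c\le1/2$. Then $\Pr_+(F)\ge\frac35\Pr_-(F)$, so either $\Pr_-(F^c)\ge3/8$ or $\Pr_+(F)\ge3/8$. In either case, the suboptimality on that event is at least $\gamma d/4$.
\end{proof}

Next, we explain why Lemma~\ref{lem:forget} takes an expectation. Proposition~1 and Lemma~1 of~\cite{JK} together assert that $|f_\mu(o\mid h_t,a)-f_\mu(o\mid w_t,a)|\le(1-\rho)^{m-1}$ for all histories. This fails even when $\mu=\nu$. Let the state stay in place with probability $0.9$ and be redrawn uniformly otherwise, whatever the action, and let $\mu$ be uniform. Observations are bits: one special state emits $1$ with probability $0.9$, and all others do so with probability $0.1$. Then $\rho=0.01$ for every $S$.

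An initial run of $t$ ones has probability at least $0.81^t/S$. So for infinitely many $t$, the conditional probability of a further one exceeds $0.8$. After an initial run of $m$ ones, however, this probability tends to $0.1$ as $S\to\infty$, since the special state appears in the first $m+1$ steps with probability at most $(m+1)/S$. For every $m$, the gap can thus exceed $0.6$.

Finally, we state the standard results used above. On finite sets, $D$ is nonnegative and jointly convex. It satisfies Pinsker's inequality $\|p-q\|_1\le\sqrt{2D(p\,\|\,q)}$ and the chain rule
\begin{align*}
D(p_{XY}\,\|\,q_{XY})=D(p_X\,\|\,q_X)+\E_{X\sim p_X}D(p_{Y\mid X}\,\|\,q_{Y\mid X}),
\end{align*}
see~\cite{CT}. The Azuma--Hoeffding inequality~\cite[Appendix~A]{CL} applies to a martingale $M_0,\dots,M_T$ each of whose increments lies, given the past, in an interval of length $L$. It states that for $x>0$,
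\begin{align*}
\Pr(|M_T-M_0|>x)\le2\exp\big(-2x^2/(TL^2)\big).
\end{align*}

\end{document}
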